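\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\bY}{\boldsymbol{Y}}
\newcommand{\nbr}[1]{\left\|#1\right\|}
\newcommand{\eps}{\varepsilon}

\title{The Supervision Complexity Bound and its Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

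\begin{document}
\maketitle

\begin{abstract}
The supervision complexity bound of Harutyunyan et al.\ (2023) relates the error of a kernel classifier to how well its targets align with its kernel. We give a short proof that uses no Rademacher complexities and no union bound over norms, and whose only imported result is McDiarmid's inequality. The main observation is that adding one example to a sample can only move the most overfitted hypothesis in that example's favor. For a sample of Poisson size, this yields a contraction inequality in one line of computation. The resulting bound is slightly stronger than the original, and the proof covers a case that the original argument leaves open. The multiclass and distillation versions follow as well.
\end{abstract}

\section{Introduction}

Margin bounds \citep{kp02,bm02} control the error of a kernel classifier through its training margins and its norm. \citet{h23} used them to study knowledge distillation. Their main theorem (Thm.~3 in their paper) replaces the norm with a function of the targets, the \emph{supervision complexity} $\bY^\top K^{-1}\bY$, and so explains how a teacher's predictions can be easier to learn from than the dataset labels.

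Their proof has two layers:
\begin{itemize}[label=---,itemsep=0pt,topsep=2pt,leftmargin=16pt]
\item \emph{A bound for one ball.} This combines three cited results: the Rademacher generalization bound, which rests on symmetrization and McDiarmid's inequality \citep{mrt18}; the contraction principle, which rests on an induction over the sample \citep{lt91}; and an estimate of the Rademacher complexity of a kernel ball \citep{bm02}.
\item \emph{A union bound over radii.} Since supervision complexity is random, the radius is rounded to an integer and all integers up to a cutoff are treated together. This costs two extra terms. Moreover, the justification given for the cutoff can fail when the kernel has a non-constant diagonal (see \S\ref{sec:binary}).
\end{itemize}

This paper replaces each layer with a direct computation:
\begin{itemize}[label=---,itemsep=0pt,topsep=2pt,leftmargin=16pt]
\item \emph{One added example.} When the sample size is Poisson, the expected generalization gap of a selection rule is determined by how the rule responds to one more example. For the rule that maximizes the gap, this response has a known sign. That is enough to remove the margin loss, without random signs or induction.
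\item \emph{One integral.} The preceding step gives the constant $4/3$ where the theorem allows $2$. The difference makes an exponential integral over all radii converge, so there is no grid, rounding, or cutoff.
\end{itemize}
A short reweighting step takes care of non-constant diagonals. The complete proof, with both of its lemmas, is in Appendix~\ref{app:proofs}.

\medskip\noindent
\textbf{Problem setting.}
Let $Z_i=(X_i,Y_i)$, $i\in[n]$, be i.i.d.\ from a distribution $P$ on $\mathcal X\times\mathcal Y$, with $\mathcal Y\subset\bR$, and let $Z=(X,Y)$ be an independent copy. Let $k$ be a measurable positive semidefinite kernel with reproducing kernel Hilbert space (RKHS) $\HH$. Put $K_{ij}=k(X_i,X_j)$ and $\bY=(Y_1,\dots,Y_n)^\top$. We study
\begin{equation}\label{eq:problem}
f^*\in\argmin_{f\in\HH}\ \frac1n\sum_{i=1}^n\ell(f(X_i),Y_i)+\frac\lambda2\nbr{f}_\HH^2 ,
\end{equation}
where $\lambda>0$ and $\ell$ is a nonnegative loss with $\ell(y,y)=0$ for all $y\in\mathcal Y$. Throughout, $\gamma>0$ and $\delta\in(0,1)$ are fixed, $\sign(0)=0$, and
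\[
\phi_\gamma(t)=\min\{1,\max\{0,1-t/\gamma\}\},\qquad \eps=\sqrt{\frac{\ln(2/\delta)}{2n}} .
\]

\section{Supervision complexity and margin bounds}

We first state the binary result, and then turn to its extensions.

\subsection{One margin bound controls the whole RKHS}\label{sec:binary}

The following definition and elementary proposition are due to \citet{h23}.

\begin{definition}[Supervision complexity]
When $K$ is invertible, the targets $\bY$ have \emph{supervision complexity} $\bY^\top K^{-1}\bY$.
\end{definition}

\begin{proposition}\label{prop:norm}
If $K$ is invertible, every solution of \eqref{eq:problem} satisfies $\nbr{f^*}_\HH^2\le \bY^\top K^{-1}\bY$.
\end{proposition}

What remains is to prove a margin bound that is valid for all norms simultaneously.

\begin{theorem}\label{thm:main}
Suppose $k(X,X)>0$ almost surely. With probability at least $1-\delta$, every $f\in\HH$ satisfies
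\[
\PP_{X,Y}(Yf(X)\le0)\le\frac1n\sum_{i=1}^n\phi_\gamma(\sign(Y_i)f(X_i))+\frac{2\nbr{f}_\HH}{\gamma n}\sqrt{\Tr K}+3\sqrt{\frac{\ln(2/\delta)}{2n}} .
\]
\end{theorem}

Both statements are proved in Appendix~\ref{app:proofs}. Since an invertible kernel matrix has a positive diagonal, and since $M_0\ge1$ below, they immediately give the original theorem.

\begin{corollary}[{\citealp[Thm.~3]{h23}}]\label{cor:original}
Suppose $\kappa=\sup_x k(x,x)<\infty$ and $K$ is almost surely invertible, and put $M_0=\lceil\gamma\sqrt n/(2\sqrt\kappa)\rceil$. With probability at least $1-\delta$, every solution of \eqref{eq:problem} satisfies
\begin{align*}
\PP_{X,Y}(Yf^*(X)\le0)&\le\frac1n\sum_{i=1}^n\phi_\gamma(\sign(Y_i)f^*(X_i))+\frac{2\sqrt{\bY^\top K^{-1}\bY}+2}{\gamma n}\sqrt{\Tr K}\\
&\quad+3\sqrt{\frac{\ln(2M_0/\delta)}{2n}} .
\end{align*}
\end{corollary}

In fact, Thm.~\ref{thm:main} shows that the ``$+2$'', the factor $M_0$, and the assumption $\kappa<\infty$ can all be dropped.

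\medskip\noindent
\textbf{The role of the cutoff.}
The original proof discards radii $M\ge M_0$ on the ground that the bound for the ball of radius $M$ is then vacuous. At $M=M_0$, however, the complexity term $2M\sqrt{\Tr K}/(\gamma n)$ equals $\sqrt{\Tr K/(n\kappa)}$, up to rounding. This is $1$ when $k(x,x)$ is constant, but it can be arbitrarily small otherwise. Indeed, adjoining an input of probability zero with very large $k(x,x)$ forces $M_0=1$ and changes nothing else in the bound. A proof of the statement in full must therefore avoid the logarithmic penalty altogether, as ours does.

\subsection{Extensions: multiclass classification and distillation}

\textbf{Multiclass classification.}
Now let $k$ take values in $\bR^{d\times d}$ with $d\ge2$, let $\HH$ be its vector-valued RKHS, and let $K\in\bR^{nd\times nd}$ be the block kernel matrix. Each target $y\in\bR^d$ has a class $c=c(y)\in[d]$, and the margin is $\rho_f(x,y)=f(x)_c-\max_{c'\ne c}f(x)_{c'}$. The same two lemmas give the following (see Appendix~\ref{app:multi}).

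\begin{theorem}\label{thm:multi}
Suppose $\Tr k(X,X)>0$ almost surely. With probability at least $1-\delta$, every $f\in\HH$ satisfies
\[
\PP_{X,Y}(\rho_f(X,Y)\le0)\le\frac1n\sum_{i=1}^n\phi_\gamma(\rho_f(X_i,Y_i))+\frac{4d\nbr{f}_\HH}{\gamma n}\sqrt{\Tr K}+3\eps .
\]
\end{theorem}

Prop.~\ref{prop:norm} holds here too, with $\bY$ the concatenated targets, so $\nbr{f^*}_\HH\le\bY^\top K^{-1}\bY+1$. Together with $\phi_\gamma(t)\le\mathbf 1\{t\le\gamma\}$, this recovers Thm.~4 of \citet{h23}.

\medskip\noindent
\textbf{Implications for distillation.}
Return to the binary case, with true labels $Y^*\in\{-1,1\}$ and a fixed teacher $g:\mathcal X\to\bR$. At temperature $\tau>0$ the student is trained on the targets $Y=2/(1+e^{-g(X)/\tau})-1$. We obtain Prop.~5 of \citet{h23}, again without the two extra terms.

\begin{proposition}\label{prop:kd}
Suppose $K$ is almost surely invertible. With probability at least $1-\delta$, every solution of \eqref{eq:problem} satisfies
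\begin{align*}
\PP_{X,Y^*}(Y^*f^*(X)\le0)&\le\PP_{X,Y^*}(Y^*g(X)\le0)+\frac1n\sum_{i=1}^n\phi_\gamma(\sign(Y_i)f^*(X_i))\\
&\quad+\frac{2\sqrt{\bY^\top K^{-1}\bY\cdot\Tr K}}{\gamma n}+3\eps .
\end{align*}
\end{proposition}

\section{Related work}

\textbf{Supervision complexity and margin bounds.}
The closest work is \citet{h23}, whose proof is the only earlier one we know of for Corollary~\ref{cor:original}. \citet{a19} had used a similar quantity for two-layer networks. The bound for a fixed ball comes from \citet{kp02} and \citet{bm02}, and textbooks derive it through Rademacher complexity \citep{mrt18,bss26}. Uniformity over the norm or the margin is usually obtained from a union bound over a grid. \citet{gkl20} prove near-tight margin bounds of a different form. \citet{hk26} obtain the sharp rate for the realizable hard-margin SVM. They set aside the population mass beyond the largest training radius, which is similar in purpose to our reweighting.

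\medskip\noindent
\textbf{Contraction inequalities.}
The usual proofs of contraction replace one coordinate at a time \citep{lt91,m16}. \citet{kc26} avoid symmetrization for centered multipliers by a comparison in the convex order. Our Lemma~\ref{lem:contraction} instead uses the monotonicity of the loss. We do not know an earlier source for it, although it is elementary enough that it may have been noticed before.

\medskip\noindent
\textbf{Borrowed techniques.}
Identity \eqref{eq:mecke} is a case of Mecke's equation \citep[Thm.~4.1]{lp17}. It is the Poisson analogue of the identity between generalization and stability in \citet{be02}. Comparing the maximizers of two nearby objectives is standard in monotone comparative statics \citep{t78}. Lemma~\ref{lem:poisson} is a variant of the classical Poissonization inequalities \citep{vw96}. Integrating exponential bounds in place of a union bound is the method of mixtures \citep{rs70}. In the multiclass case we handle a minimum by contraction, as \citet{kp02} do for a maximum.

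\section{Conclusion and future work}

We derived the supervision complexity bound from the effect of one added example and one integral over radii. The argument keeps the original constants and removes the terms caused by discretization. We have not tried to optimize the constants $2$ and $3$, and their best values are a natural question. Another is whether the added-example argument can give faster rates when the empirical margin loss is small.

\appendix

\section{Proofs}\label{app:proofs}

We import one result, McDiarmid's inequality (\citealp{m89}; see \citealp[Thm.~6.2 and its proof]{blm13}). If a function $V$ of $n$ independent variables changes by at most $1$ when any one variable is changed, then for all $\beta,t>0$,
\begin{equation}\label{eq:mcd}
\E e^{\beta(V-\E V)}\le e^{\beta^2n/8}\qquad\text{and}\qquad\PP(V<\E V-t)\le e^{-2t^2/n}.
\end{equation}

Write $Ph=\E h(Z)$ and $S=\{Z_1,\dots,Z_n\}$. Samples are multisets, and $U+z$ is $U$ with the point $z$ added. Function classes are countable and uniformly bounded, and consist of measurable functions. When $\HH$ is separable, we tacitly replace each ball by a countable dense subset, which changes none of the suprema below. Appendix~\ref{app:nonsep} gives the routine reduction for non-separable $\HH$.

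\begin{definition}[Poisson gap]
A \emph{Poisson sample} $\Pi$ consists of $N\sim\mathrm{Poisson}(n)$ independent draws from $P$. For a sample $U$ of any size and a class $\FF$, put
\[
\Delta_U(h)=\sum_{z\in U}h(z)-nPh,\qquad D(\FF)=\E\sup_{h\in\FF}\Delta_\Pi(h).
\]
\end{definition}

Linear classes are easy to bound. Let $v$ be a bounded $\HH$-valued function. Given $N$, the vector $\Delta_\Pi(v)$ has mean squared norm $N(P\nbr{v}^2-\nbr{Pv}^2)+(N-n)^2\nbr{Pv}^2$, which averages to $nP\nbr{v}^2$. By Cauchy--Schwarz,
\begin{equation}\label{eq:linear}
D\big(\{\langle f,v(\cdot)\rangle:\nbr{f}\le r\}\big)\le r\sqrt{nP\nbr{v}^2}.
\end{equation}

\begin{lemma}[Contraction]\label{lem:contraction}
Let $\psi(z,t)$ be measurable, and nondecreasing and $1$-Lipschitz in $t$, with $\psi(\cdot,0)$ bounded. Write $\bar h(z)=\psi(z,h(z))$ and $\bar\FF=\{\bar h:h\in\FF\}$. Then $D(\bar\FF)\le D(\FF)$.
\end{lemma}

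\begin{proof}
By monotone convergence we may take $\FF$ finite. Fix an order on it, and let $h_U$ be the first $h\in\FF$ that maximizes $\Delta_U(\bar h)$. Adding a point $z$ to $U$ adds $\bar h(z)$ to the score of each $h$, and a new winner must gain strictly more than the old one. So either $h_{U+z}=h_U$, or $\bar h_{U+z}(z)>\bar h_U(z)$. As $\psi$ is nondecreasing and $1$-Lipschitz, in both cases
\begin{equation}\label{eq:monotone}
\bar h_{U+z}(z)-\bar h_U(z)\le h_{U+z}(z)-h_U(z).
\end{equation}
Given $N=m$, the $m$ terms of $\sum_{z\in\Pi}h_\Pi(z)$ have equal means. Since $m\,\PP(N=m)=n\,\PP(N=m-1)$, this sum has expectation $n\E h_{\Pi+Z}(Z)$, with $Z\sim P$ independent of $\Pi$. Hence
\begin{equation}\label{eq:mecke}
\E\Delta_\Pi(h_\Pi)=n\E\big[h_{\Pi+Z}(Z)-h_\Pi(Z)\big],
\end{equation}
and the same holds with $\bar h$ in place of $h$. By \eqref{eq:monotone},
\[
D(\bar\FF)=\E\Delta_\Pi(\bar h_\Pi)\le\E\Delta_\Pi(h_\Pi)\le D(\FF).\qedhere
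\]
\end{proof}

\begin{lemma}[Fixed sample size]\label{lem:poisson}
If $n\ge4$, then $\E\sup_{h\in\FF}\Delta_S(h)\le\frac43D(\FF)$.
\end{lemma}

\begin{proof}
Draw $N$ independently of $S$. Form $\Pi$ by keeping $\min(N,n)$ points of $S$, chosen uniformly without replacement, and adding fresh draws until there are $N$. Each $Z_i$ is kept with probability
\[
p=\frac{\E\min(N,n)}n=1-\frac{\E|N-n|}{2n}\ge1-\frac1{2\sqrt n}\ge\frac34,
\]
and the expected number of fresh draws is $n(1-p)$. Thus $p\,\Delta_S(h)=\E[\Delta_\Pi(h)\mid S]$. Taking the supremum over $h$ and then the expectation gives $p\E\sup_h\Delta_S(h)\le D(\FF)$, where $D(\FF)\ge0$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:norm}}

\begin{proof}
With $\alpha=K^{-1}\bY$, the function $\sum_ik(\cdot,X_i)\alpha_i$ interpolates the targets and has squared norm $\bY^\top K^{-1}\bY$. Its objective value in \eqref{eq:problem} is $\frac\lambda2\bY^\top K^{-1}\bY$, while that of $f^*$ is at least $\frac\lambda2\nbr{f^*}^2$.
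\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
The claim is trivial if $3\eps\ge1$. So assume $\eps<1/3$, which forces $n>\frac92\ln2>3$. Note that $e^{-2n\eps^2}=\delta/2$.

\medskip\noindent
\emph{Step 1: replace the trace by a constant.}
For $z=(x,y)$ let $q(z)=k(x,x)$, and define the weight $w=s/\max(q,s)\in(0,1]$. As $s$ runs over $(0,\infty)$, the mean $Pw$ moves continuously from $0$ to $1$. Fix $s$ with $Pw=1-\eps$, and set
\[
A=\sqrt{nP(w^2q)}\,\big/\gamma>0 .
\]
Checking the cases $q\le s$ and $q>s$ shows that $\min(q,s)=w^2q+s(1-w)$. Apply \eqref{eq:mcd} to $\sum_i\min(q(Z_i)/s,1)$ with $t=n\eps$. With probability at least $1-\delta/2$,
\begin{equation}\label{eq:trace}
\Tr K\ge\sum_{i=1}^n\min(q(Z_i),s)\ge nP\min(q,s)-ns\eps=\gamma^2A^2 .
\end{equation}

\noindent
\emph{Step 2: bound the expected gap on a ball.}
Define
\[
u_f(z)=-w(z)\,\phi_\gamma(\sign(y)f(x))\in[-1,0],\qquad G(r)=\sup_{\nbr{f}\le r}\Delta_S(u_f).
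\]
Then $u_f(z)=\psi(z,\langle f,v(z)\rangle)$, where
\[
\psi(z,t)=\min\{\max\{t,0\},w(z)\}-w(z),\qquad v(z)=w(z)\sign(y)\,k(\cdot,x)/\gamma .
\]
Since $\nbr{v}^2\le w^2q/\gamma^2\le s/\gamma^2$, Lemma~\ref{lem:poisson}, Lemma~\ref{lem:contraction} and \eqref{eq:linear} give
\begin{equation}\label{eq:mean}
\E G(r)\le\tfrac43Ar\qquad\text{for all }r\ge0 .
\end{equation}

\noindent
\emph{Step 3: integrate over the radius.}
Let $\beta=8\eps$ and
\[
I=2\beta A\int_0^\infty e^{\beta(G(r)-2Ar)}\,dr .
\]
Changing one example changes $G(r)$ by at most $1$. So \eqref{eq:mcd} and \eqref{eq:mean} give
\[
\E I\le e^{\beta^2n/8}\cdot2\beta A\int_0^\infty e^{-2\beta Ar/3}\,dr=3e^{8n\eps^2}.
\]
By Markov's inequality, $I\le e^{2\beta n\eps}$ except with probability at most $3e^{-8n\eps^2}=3(\delta/2)^4\le\delta/2$. On the other hand, every $f\in\HH$ has $G(r)\ge\Delta_S(u_f)$ for $r\ge\nbr{f}$, and integrating over these $r$ gives $I\ge e^{\beta(\Delta_S(u_f)-2A\nbr{f})}$. Hence, with probability at least $1-\delta/2$,
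\begin{equation}\label{eq:all}
\Delta_S(u_f)\le2A\nbr{f}+2n\eps\qquad\text{for all }f\in\HH .
\end{equation}

Finally, $\mathbf 1\{yf(x)\le0\}\le(1-w(z))-u_f(z)$ and $w\le1$, so
\[
\PP_{X,Y}(Yf(X)\le0)\le\eps-Pu_f\le\eps+\frac1n\sum_{i=1}^n\phi_\gamma(\sign(Y_i)f(X_i))+\frac{\Delta_S(u_f)}n .
\]
With probability at least $1-\delta$ both \eqref{eq:trace} and \eqref{eq:all} hold, and substituting them proves the theorem.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:kd}}

\begin{proof}
As in \citet{h23}, note that $Y$ has the sign of $g(X)$. So $Y^*f^*(X)\le0$ implies $Y^*g(X)\le0$ or $Yf^*(X)\le0$. Bound the probability of the last event by Thm.~\ref{thm:main} and Prop.~\ref{prop:norm}.
\end{proof}

\section{The multiclass case}\label{app:multi}

\begin{proof}[Proof of Theorem~\ref{thm:multi}]
Follow Appendix~\ref{app:main} with $q(z)=\Tr k(x,x)$ and $u_f=-w\,\phi_\gamma(\rho_f)$. Step 1 is unchanged. We show that \eqref{eq:mean} holds with $2dA$ in place of $A$. The rest of the proof then applies with the same replacement.

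For $j\in[d-1]$, let $v_j(z)=w(z)\,k(\cdot,x)(e_c-e_{c+j})/\gamma$, where $c=c(y)$, the $e_a$ are the standard basis vectors, and indices are taken modulo $d$. Then $u_f(z)=\psi(z,\min_j\langle f,v_j(z)\rangle)$. Since $\sum_{a<b}(e_a-e_b)(e_a-e_b)^\top=dI_d-\mathbf 1\mathbf 1^\top\preceq dI_d$, we have
\[
\sum\nolimits_j\nbr{v_j}^2\le d\,w^2q/\gamma^2 .
\]
Let $\FF_j=\{\langle f,v_j(\cdot)\rangle:\nbr{f}\le r\}$, so that $D(-\FF_j)=D(\FF_j)$. The identity $\min(h,h')=h'+\min(h-h',0)$, the subadditivity of suprema, and Lemma~\ref{lem:contraction} show that for any class $\FF$,
\[
D\big(\{\min(h,h'):h\in\FF,\ h'\in\FF_j\}\big)\le D(\FF)+2D(\FF_j).
\]
Remove $\psi$ by Lemma~\ref{lem:contraction}, and remove the minima one at a time by this inequality. Then \eqref{eq:linear} and Cauchy--Schwarz give
\[
D(\{u_f:\nbr{f}\le r\})\le2\sum\nolimits_jD(\FF_j)\le2r\sqrt{(d-1)\,nP\sum\nolimits_j\nbr{v_j}^2}\le2dAr .
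\]
Lemma~\ref{lem:poisson} completes the proof.
\end{proof}

\section{Non-separable spaces}\label{app:nonsep}

If $\HH$ is not separable, we follow the usual convention, also implicit in the Rademacher argument, that the suprema $G(r)$ are measurable. Only \eqref{eq:mean} then needs comment.

Let $P_m$ be the empirical distribution of $m\ge n$ independent draws from $P$. Let $S'$ consist of $n$ of these points, with indices drawn uniformly with replacement. On the support of $P_m$, the function $u_f$ depends only on a finite-dimensional projection of $f$. So Step 2 applies to $P_m$, with the same $w$, and gives
\[
\E\sup_{\nbr{f}\le r}\Big(\sum_{z\in S'}u_f(z)-nP_mu_f\Big)\le\frac{4r}{3\gamma}\E\sqrt{nP_m(w^2q)}\le\frac43Ar .
\]
The supremum lies in $[-n,n]$, and the indices are distinct with probability tending to $1$ as $m\to\infty$. Given distinct indices, $S'$ is distributed as $S$, and the conditional mean of $nP_mu_f$ given $S'$ is within $n^2/m$ of $nPu_f$. By Jensen's inequality the left side is at least $\E G(r)-o(1)$, which proves \eqref{eq:mean}. The multiclass case is identical, with $2dA$ in place of $A$.

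\end{document}
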